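# Minimax Regret of Reinforcement Learning in Metric Spaces When the Noise Repeats

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a state-action space of covering dimension $d=d_S+d_A$, model-free Reinforcement Learning (RL) has regret $\tilde O(K^{(d+1)/(d+2)})$ over $K$ independent episodes, and this rate is optimal. Ye and Chen study the rate when the next state is, with probability one, a Lipschitz function of the current state and action. This assumption concerns two transitions driven by the same noise, which an agent facing independent episodes never observes. In this paper, we ask what happens if consecutive episodes from the same starting state share their noise with a known probability $\rho$, and the agent is not told when they do. Independence turns out to be the worst case. For every fixed $\rho>0$, the minimax regret falls to $\tilde\Theta(K^{1-1/\max\{d,\,d_S+2\}})$. We determine the minimax regret over spaces of given dimensions for all $\rho$ and $K$, up to logarithms. The gain begins at $\rho\approx K^{-3/(2d+4)}$, and hidden repetition at rate $\rho$ is worth as much as announced repetition at rate $\rho^{4/3}$.

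**Keywords:** reinforcement learning; metric spaces; common random numbers; minimax regret

## 1. Background

### 1.1. Markov Decision Processes as Random Maps

A Markov Decision Process (MDP) is usually specified by a kernel, which gives the law of the next state for each state $x$ and action $a$. It can also be specified by a random map $x'=F(x,a,\xi)$, where $\xi$ is the noise. The map says more than the kernel, because it records what another action would have done under the same noise. Many maps share one kernel. If every transition receives fresh noise, no agent can tell them apart.

### 1.2. Independent and Repeated Noise

Noise is not always fresh. A simulator may reuse a seed, and consecutive runs of an experiment may meet the same external conditions. Such dependence is normally counted as a loss of data. However, it also lets the agent compare two actions on equal terms. We call the repetition *announced* if the agent is told afterwards that it occurred, and *hidden* otherwise. In the hidden case, the agent must separate true repetitions from coincidences.

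## 2. Introduction

Jin et al. [1] proved that $Q$-learning with Upper Confidence Bound exploration is efficient in finite MDPs. Its extensions to metric spaces have regret $\tilde O(K^{(d+1)/(d+2)})$ [2,3]. The covering dimension can be replaced by an instance-dependent zooming dimension [3,4], but the worst-case exponent is already forced by contextual bandits [5]. A smaller exponent is available for deterministic systems [6].

Ye and Chen [7] analyze $Q$-learning under a distinctive hypothesis. They require the successors of any two state-action pairs to satisfy a Lipschitz inequality *with probability one*. If the successors were drawn independently, this would force the system to be deterministic. It is therefore a hypothesis on the random map, and they use it to bound a discretization error. We ask what it is worth when the same map is occasionally met twice. In that setting, the earlier results give $\tilde O(K^{(d+1)/(d+2)})$ by discarding the dependent episodes, and we know of no better bound.

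Deliberate reuse of noise is the classical method of common random numbers [8]. It underlies the policy search method PEGASUS [9] and two-point feedback in convex optimization [10]. The closest statistical result is the multilevel method for parametric integration of Heinrich and Sindambiwe [11], from which we take the telescoping in Lemma 2. Related multiscale ideas appear in online learning [12] and in simulation-based MDP solvers [13]. We also use action elimination [14], Lipschitz envelopes [6], the $(1+1/H)$ error recursion of [1], and the averaging argument of [15]. In [8–11] the user controls when noise is shared. Our agent neither controls nor observes this, and it pays regret for every comparison.

Our contributions are: (1) an estimator that extracts comparisons from hidden repetition, with variance proportional to $\rho^{-4/3}$; (2) an algorithm that turns such comparisons into a regret bound polynomial in the horizon; and (3) lower bounds that match in both $K$ and $\rho$. The Appendix treats noise that is never restarted, and shows that a Lipschitz kernel alone gives no gain.

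## 3. Notation and Settings

### 3.1. Value Functions

The spaces $\mathcal S$ and $\mathcal A$ are compact metric spaces of diameter at most one. We write $|x-y|$ for distances and give $\mathcal S\times\mathcal A$ the maximum metric. For $0<r\le1$, every $r$-separated subset of $\mathcal S$ has at most $C_0r^{-d_S}$ points, and every $r$-separated subset of $\mathcal A$ has at most $C_0r^{-d_A}$ points, where $d_A>0$. Put
$$d=d_S+d_A,\qquad q=\min\{d_A,2\}.$$

An episode has $H\ge2$ steps. It is driven by a noise vector $\xi=(\xi_1,\dots,\xi_H)$ with independent coordinates, through $x_{h+1}=F_h(x_h,a_h,\xi_h)$. The agent knows the rewards $r_h(x,a)\in[0,1]$. It observes the states, but not the noise, and it knows neither the maps nor the law of the noise. With $\mathcal P_hW(x,a)=\mathbb E\,W(F_h(x,a,\xi_h))$, the Bellman equations are
$$Q_h^*=r_h+\mathcal P_hV^*_{h+1},\qquad V_h^*(x)=\max_aQ_h^*(x,a),\qquad V^*_{H+1}=0.$$
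The value of a policy $\pi$ is $V_h^\pi$.

### 3.2. Lipschitz Assumption

Following [7], we assume that each $V_h^*$ is $D$-Lipschitz and that
$$F_h(\cdot,\cdot,\xi_h)\text{ is }M\text{-Lipschitz with probability one.}\tag{1}$$
We also assume that each $r_h$ is $L_r$-Lipschitz, which [7] does not. We do not use the two convergence assumptions in Section 5.2 of [7]. Put $L=1+L_r+D+DM$, so that $Q_h^*$ is $L$-Lipschitz.

### 3.3. Performance Measure

Fix an integer $b\ge3$ that divides $K$. The episodes are grouped into *sessions* of $b$ consecutive episodes. Before each session, an adaptive adversary picks the starting state for the whole session.

The first episode of a session has fresh noise. Each later episode independently repeats the noise vector of its predecessor with probability $\rho$, and has fresh noise otherwise. The agent knows $\rho$. The performance measure is that of [7]:
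$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big).$$

Set $\eta=\rho^{2/3}$ if repetition is hidden, and $\eta=\rho^{1/2}$ if it is announced. Define
$$\bar\eta=\max\{\eta,K^{-1/(d+2)}\},\qquad \epsilon=\epsilon_K(\eta)=(K\bar\eta^{\,q})^{-1/(d+2-q)}.\tag{2}$$
Then $K^{-1/2}\le\epsilon\le\bar\eta\le1$.

### 3.4. Iterative Updating Rule

Partition $\mathcal S$ into $S\le C_0\epsilon^{-d_S}$ Borel cells $B$, each within distance $\epsilon$ of a center $x_B\in B$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\mathcal A$. Put
$$J=1+\lceil\log_2(1/\epsilon)\rceil,\qquad w_0=96HJL\epsilon.$$

Each pair $(h,B)$ has a *table*. It holds a width $w$, a set $\mathcal C$ of candidate actions, and a set $\mathcal U\subseteq\mathcal C$ of unresolved actions. Initially $w=H$ and $\mathcal U=\mathcal C=\mathcal N$. We also keep envelopes $\overline V_h$ and $\underline V_h$, initially equal to $H$ and $0$. Both are zero at step $H+1$.

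A table collects data by posting a *request* $(a,a')$. A *trial* for the table is a session with two properties:

- The first episode is in $B$ at step $h$ and plays $a$.
- The other episodes use the same deterministic policy before step $h$, and play $a'$ at step $h$ if they are in $B$.

Lemma 2 provides a routine $\mathrm{Estimate}(W,\mathcal U,\Delta)$. It uses trials to estimate $\mathcal P_hW(x_B,a)$ to within $\Delta$ for all $a\in\mathcal U$.

**Definition 1** (Updating rule). *While $w>w_0$, the table $(h,B)$ performs rounds of the following form.*

1. *Freeze copies $\overline W,\underline W$ of $\overline V_{h+1},\underline V_{h+1}$. Put $\Delta=w/(8H)$ and $w'=(1-\frac1{2H})w$.*
2. *Compute $\hat g^+=\mathrm{Estimate}(\overline W,\mathcal U,\Delta)$ and $\hat g^-=\mathrm{Estimate}(\underline W,\mathcal U,\Delta)$.*
3. *Delete from $\mathcal U$ every $a$ with $\hat g^+(a)-\hat g^-(a)+2\Delta\le w'$, and set $Q(a)=r_h(x_B,a)+\hat g^+(a)+\Delta$ for each such $a$.*
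4. *If $\mathcal U$ is now empty, set in turn $w\leftarrow w'$, $v\leftarrow\max_{\mathcal C}Q$, $\mathcal C\leftarrow\{a\in\mathcal C:Q(a)\ge v-w\}$, $\mathcal U\leftarrow\mathcal C$, and, for all $x\in\mathcal S$,*
$$\overline V_h(x)\leftarrow\min\{\overline V_h(x),\,v+L\epsilon+D|x-x_B|\},\qquad \underline V_h(x)\leftarrow\max\{\underline V_h(x),\,v-w-D|x-x_B|\}.$$

*The rounds that share a value of $w$ form a phase. A table with $w\le w_0$ is retired. It ignores its trials and requests $(a,a)$ for a fixed $a\in\mathcal C$.*

## 4. Performance Measure Algorithm and Theorems

**Theorem 1.** *For every $\rho\in[0,1]$, with hidden or announced repetition, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le C\,bH^9L(\log K)^4\,K\,\epsilon_K(\eta),$$
*where $C$ depends only on $C_0$ and $d$.*

For the lower bound, cubes carry the maximum norm. The *Cantor space* of dimension $d_A$ is $\{0,1\}^{\mathbb N}$, in which sequences that first differ at position $n\ge1$ are at distance $2^{-(n-1)/d_A}$.

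**Theorem 2.** *Let $\mathcal S=[0,1]^{d_S}$ with $d_S\ge1$, and let $D=M=L_r=1$. Suppose that either*

*(a) repetition is announced, and $\mathcal A$ is the cube or the Cantor space of dimension $d_A$; or*

*(b) repetition is hidden, and $\mathcal A$ is the Cantor space of dimension $d_A$.*

*Then, for every $\rho\in[0,1]$ and every algorithm, there are an MDP and a fixed sequence of starting states with*
$$\mathbb E\,\mathrm{Regret}(K)\ge c\,K\,\epsilon_K(\eta),$$
*where $c>0$ depends only on $b$.*

For hidden repetition, the minimax regret over spaces of given dimensions is therefore, up to logarithms,
$$\begin{cases}K^{(d+1)/(d+2)}&\text{if }\rho\le K^{-3/(2d+4)},\\[2pt] K\,(K\rho^{2d_A/3})^{-1/(d_S+2)}&\text{if }\rho\ge K^{-3/(2d+4)}\text{ and }d_A\le2,\\[2pt] K\,(K\rho^{4/3})^{-1/d}&\text{if }\rho\ge K^{-3/(2d+4)}\text{ and }d_A\ge2.\end{cases}$$
Part (a) also applies to agents that ignore the announcements. Hence, for fixed $\rho>0$, the rate $K^{1-1/\max\{d,d_S+2\}}$ is optimal on cubes under either kind of repetition.

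**Algorithm 1** Elimination with paired episodes.

1. Initialize the tables and envelopes as in Section 3.4.
2. **For** each session:
   1. Draw a deterministic policy $\pi$ by choosing one action per table, independently across tables. With probability $1-1/H$, choose uniformly from $\mathcal U$. Otherwise, choose one of the two requested actions with equal probability.
   2. Draw $h^*$ uniformly from $\{1,\dots,H\}$.
   3. In episode 1, follow $\pi$, except that at step $h^*$ play the first requested action of the current cell.
   4. In episodes $2,\dots,b$, do the same with the second requested action.
   5. Give the session, as a trial, to the table visited by episode 1 at step $h^*$. Advance that table by Definition 1.

## 5. Main Analysis

In this section, $C$ denotes constants that depend only on $C_0$ and $d$.

### 5.1. Concentration of Measure

Call $W$ *admissible* if it is $D$-Lipschitz with values in $[0,H]$. Fix a table $(h,B)$ and an admissible $W$, and write
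$$Y(x,a,\xi_h)=W(F_h(x,a,\xi_h)),\qquad g(a)=\mathcal P_hW(x_B,a).$$
By (1), $Y$ is almost surely $L$-Lipschitz in $(x,a)$.

For the analysis, we append fictitious trials after the last session, with every episode placed at $x_B$ at step $h$. In this way every estimate is eventually completed. Let $\mathcal F_t$ be the history up to the moment when the first episode of the $t$th trial arrives at step $h$, at a state $x\in B$. The model gives two facts.

- **(F1)** Given $\mathcal F_t$, the step-$h$ noise of the first episode has the law of $\xi_h$.
- **(F2)** Given also the whole noise vector of the first episode, episode $i$ inherits that vector with probability $\rho^{i-1}$, and then it also arrives at $x$. Otherwise its noise vector is an independent copy.

Let $Y_i$ be the value of $W$ at the step-$(h+1)$ state of episode $i$.

**Lemma 1.** *Let $6L\epsilon\le u\le1$. Requesting only the actions $a$ and $a'$, the table can estimate*

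*(i) $g(a)$ from $CH^2u^{-2}\log K$ trials;*

*(ii) $g(a)-g(a')$ from $C\sigma^2(\eta u)^{-2}\log K$ trials, if $\rho>0$ and $\sigma\ge\max\{u,L|a-a'|\}$.*

*Given the history at its first trial, each estimate has error at most $u$ with probability at least $1-K^{-2}$.*

**Proof.** It suffices to obtain conditional success probability $3/4$ without the factor $\log K$. By the Azuma–Hoeffding inequality, the median of $\lceil16\log K\rceil$ successive such estimates then has the stated guarantee.

Each estimate below is an average, or a difference of two averages. We show that its bias is at most $3L\epsilon\le u/2$ and bound the second moments of its terms. Orthogonality of martingale differences and Chebyshev's inequality then give the sample sizes.

For (i), request $(a,a)$ and average $Y_1\in[0,H]$. By (F1), its conditional mean is within $L\epsilon$ of $g(a)$.

For (ii) with announcements, request $(a,a')$ and average $\rho^{-1}(Y_1-Y_2)\mathbf 1\{\text{episode 2 repeats}\}$. The conditional mean is within $2L\epsilon$ of $g(a)-g(a')$. The second moment is at most $\sigma^2/\rho=\sigma^2/\eta^2$.

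Now let repetition be hidden. Request $(a,a')$ for $m=\lceil1/\eta\rceil$ pilot trials, and let $y_1,\dots,y_m$ be their values of $Y_1$. Define
$$I=\bigcup_{l\le m}[y_l-6\sigma,\,y_l+6\sigma],\qquad \psi(y)=\mathrm{Leb}\big(I\cap(-\infty,y]\big),\qquad f(y)=y-\psi(y).$$
Both functions are 1-Lipschitz, $0\le\psi\le12m\sigma$, and $f$ is constant on each of the $m$ intervals.

Next run $n$ trials with request $(a,a')$, and in each of them compute
$$X_i=\big(f(Y_1)-f(Y_i)\big)\,\mathbf 1\{\text{episode }i\text{ is in }B\text{ at step }h,\ |Y_1-Y_i|\le\sigma\},\qquad i=2,3,$$
$$Z=\psi(Y_1)+\frac{(1+\rho)X_2-X_3}{\rho}.$$
Finally, run $n$ trials with request $(a',a')$ and compute $Z'=\psi(Y_1)$. The estimate is the average of $Z$ minus the average of $Z'$.

*Bias.* Condition as in (F2). If episode $i$ inherits the noise, the indicator equals one, so $X_i$ equals
$$X^{\rm rep}=f(Y(x,a,\xi_h))-f(Y(x,a',\xi_h)).$$
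Otherwise $X_i$ has some conditional mean $X^{\rm ind}$. This mean is the same for $i=2$ and $i=3$, because the two episodes use the same policy. The conditional mean of $(1+\rho)X_2-X_3$ is thus
$$(1+\rho)\big(\rho X^{\rm rep}+(1-\rho)X^{\rm ind}\big)-\big(\rho^2X^{\rm rep}+(1-\rho^2)X^{\rm ind}\big)=\rho X^{\rm rep}.$$
By (F1),
$$\mathbb E[Z\mid\mathcal F_t]=\mathbb E_{\xi_h}\big[Y(x,a,\xi_h)-f(Y(x,a',\xi_h))\big],\qquad \mathbb E[Z'\mid\mathcal F_t]=\mathbb E_{\xi_h}\psi(Y(x,a',\xi_h)).$$
Replacing $x$ by $x_B$ changes these quantities by at most $2L\epsilon$ and $L\epsilon$. After the replacement their difference is $g(a)-g(a')$, since $f+\psi$ is the identity.

*Second moment.* To each episode attach the reference value $Y^\circ=Y(x_B,a,\xi_h)$, computed from that episode's noise. If the episode is in $B$ and plays $a$ or $a'$, its observed value is within $\sigma$ of its reference value.

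Suppose that episode $i$ does not inherit the noise and that $X_i\ne0$. Then $|Y_1^\circ-Y_i^\circ|\le3\sigma$. Moreover, no pilot reference value is within $3\sigma$ of $Y_1^\circ$. Otherwise $Y_1$ and $Y_i$ would both lie within $6\sigma$ of the same $y_l$, and $f(Y_1)=f(Y_i)$.

These $m+2$ reference values are independent with a common law $\nu$. With $\tau=\nu([Y_1^\circ-3\sigma,Y_1^\circ+3\sigma])$, the event just described has probability at most $\mathbb E[\tau(1-\tau)^m]\le1/m$. Since $|X_i|\le\sigma$ and $\rho=\eta^{3/2}$, we obtain
$$\mathbb EX_i^2\le\sigma^2(\rho+1/m)\le2\eta\sigma^2,\qquad \|Z\|_2\le12m\sigma+\frac{3\sigma\sqrt{2\eta}}{\rho}\le\frac{29\sigma}{\eta},\qquad \|Z'\|_2\le\frac{24\sigma}\eta.$$
Hence $n=\lceil C\sigma^2/(\eta u)^2\rceil$ suffices, and $m\le n$. $\square$

The number of pilots balances the variance $m^2\sigma^2$ of direct averaging against the variance $\sigma^2/(m\rho^2)$ caused by coincidences. This is the source of the exponent $4/3$.

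**Lemma 2.** *For $12JL\epsilon\le\Delta\le1/8$ and $\mathcal U\subseteq\mathcal N$, there is a routine $\mathrm{Estimate}(W,\mathcal U,\Delta)$ that requests only actions of $\mathcal U$ and uses at most $\Lambda/\Delta^2$ trials, where*
$$\Lambda=C(HL)^2J^3(\log K)\,\bar\eta^{-q}\epsilon^{\,q-d_A}.$$
*If all its calls to Lemma 1 succeed, its output is within $\Delta$ of $g$ on $\mathcal U$.*

**Proof.** Let $\mathcal T_j$ be a maximal $2^{-j}$-separated subset of $\mathcal U$. Let $j^*$ be the least integer with $L2^{-j^*}\le\Delta/2$. Then $2^{j^*}<4L/\Delta\le1/\epsilon$, so $j^*+1\le J$. Put $u=\Delta/(2J)\ge6L\epsilon$.

For $j=0,\dots,j^*$, treat each $a\in\mathcal T_j$ as follows. If $2^{-j}\ge\eta$, which includes $j=0$, estimate $g(a)$ by Lemma 1(i). Otherwise let $a'$ be a nearest point of $\mathcal T_{j-1}$. Estimate $g(a)-g(a')$ by Lemma 1(ii) with $\sigma=2L2^{-j}\ge u$, and add the level-$(j-1)$ estimate of $g(a')$.

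The error at level $j$ is at most $(j+1)u\le\Delta/2$. Each action of $\mathcal U$ takes the estimate of a nearest point of $\mathcal T_{j^*}$, which adds at most $\Delta/2$.

Level $j$ costs at most
$$C2^{jd_A}(HL)^2u^{-2}(\log K)\min\{1,(2^{-j}/\eta)^2\}$$
trials, where the minimum is read as one if $\eta=0$. The minimum is at most $(2^{-j}/\bar\eta)^q$. If $\bar\eta=\eta$, this holds because $q\le2$. Otherwise it holds because $\bar\eta=\epsilon\le2^{-j}$. Now use $2^{j(d_A-q)}\le\epsilon^{q-d_A}$ and sum over the levels. $\square$

### 5.2. Validity of the Confidence Bounds

Let $G_n$ be the event that every call to Lemma 1 with admissible input that was completed before session $n$ succeeded. At most $K$ calls receive a real trial. Hence all the events $G_n$ hold with probability at least $1-1/K$.

Write $w_h(x)$ for the width of the step-$h$ table whose cell contains $x$, with $w_{H+1}=0$. Put $\omega_h=\overline V_h-\underline V_h$. By construction, $\omega_h$ never increases over time.

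**Lemma 3.** *On $G_n$, the following statements hold up to the start of session $n$.*

*(i) The envelopes are admissible, $\underline V_h\le V_h^*\le\overline V_h$, and $\omega_h\le w_h+3L\epsilon$.*

*(ii) If $x\in B$ and $a$ is a candidate of $(h,B)$, then $V_h^*(x)-Q_h^*(x,a)\le2w_h(x)+3L\epsilon$.*

*(iii) Step 3 of a round deletes every $a\in\mathcal U$ with $\mathcal P_h(\overline W-\underline W)(x_B,a)\le(1-1/H)w$.*

**Proof.** Let $a^\circ$ maximize $Q_h^*(x_B,\cdot)$ over $\mathcal N$. We argue by induction over completed rounds, and add the claim $a^\circ\in\mathcal C$. All claims hold initially.

In a completed round the frozen functions are admissible by induction, so both estimates are accurate to within $\Delta$. This gives (iii), because $(1-1/H)w+4\Delta=w'$. Since $\underline W\le V^*_{h+1}\le\overline W$, every deleted action satisfies
$$Q(a)-w'\le Q_h^*(x_B,a)\le Q(a).$$

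When a phase ends, this holds for every candidate. With the new width $w$, it follows that
$$v-w\le Q_h^*(x_B,a^\circ)\le Q(a^\circ)\le v.$$
Thus $a^\circ$ survives, and every survivor has $Q_h^*(x_B,a)\ge v-2w$. Since $\mathcal N$ is an $\epsilon$-net, $v-w\le V_h^*(x_B)\le v+L\epsilon$. Statements (i) and (ii) follow from these bounds, the envelope update, and the Lipschitz continuity of $V_h^*$ and $Q_h^*$. $\square$

### 5.3. Upper Bound of Cumulative Regret

The telescoping in Lemma 2 needs one frozen function for all actions, whereas the envelopes change many times. We must show that few rounds are wasted on outdated copies. Call an unretired table *slack* in session $n$ if, at the start of that session,
$$\frac1{|\mathcal U|}\sum_{a\in\mathcal U}\mathcal P_h\omega_{h+1}(x_B,a)<(1-1/H)^2w.$$
Call a round slack if its table is slack in some session $n$ of that round for which $G_n$ holds.

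**Lemma 4.** *A phase contains at most $n_0=2H\log|\mathcal N|+2$ slack rounds.*

**Proof.** Let $\mathcal U_t$ be the unresolved set during round $t$ of the phase, and suppose round $t$ is slack. In a session that witnesses this, $\omega_{h+1}\ge0$. By Markov's inequality, at least a fraction $1/H$ of the actions in $\mathcal U_t$ then satisfy $\mathcal P_h\omega_{h+1}(x_B,a)\le(1-1/H)w$.

Round $t+1$ freezes the envelopes later, when $\omega_{h+1}$ is no larger. If that round is completed before any failure, Lemma 3(iii) shows that none of these actions remains unresolved after its Step 3.

Therefore, if $t_1<t_2<\cdots$ are the slack rounds of the phase, then $|\mathcal U_{t_{i+2}}|\le(1-1/H)|\mathcal U_{t_i}|$. These sets are nonempty subsets of $\mathcal N$, and the bound follows. $\square$

**Lemma 5.** *With $\Sigma=256H^4Sn_0\Lambda/w_0$,*
$$\mathbb E\,\mathrm{Regret}(K)\le H+CbH^3(Kw_0+\Sigma).$$

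**Proof.** Let $\bar\pi^n$ be the randomized Markov policy whose action probabilities are those used to draw $\pi$ in session $n$. Let $\lambda_h^n$ be the law of $x_h$ under $\bar\pi^n$ from that session's starting state. Let $w_h^n$ be the widths at the start of the session, and put
$$\Omega_h=\mathbb E\sum_n\mathbf 1_{G_n}\int w_h^n\,d\lambda_h^n.$$

Fix $h^*$ and average over the draw of $\pi$. Each policy played in the session becomes $\bar\pi^n$ with the action at one step forced. The forced action has probability at least $1/(2H)$ under $\bar\pi^n$. The resulting trajectory law is therefore at most $2H$ times that of $\bar\pi^n$.

The suboptimality of a policy is the expected sum of the nonnegative gaps $V_h^*-Q_h^*$ along its trajectory. By Lemma 3(ii), and because failures contribute at most $HK\cdot K^{-1}$,
$$\mathbb E\,\mathrm{Regret}(K)\le H+2Hb\sum_{h=1}^H(2\Omega_h+3LK\epsilon).\tag{3}$$

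We first bound the contribution of slack tables to $\Omega_h$. The table $(h,B)$ receives the trial of session $n$ with conditional probability $\lambda_h^n(B)/H$. The contribution is thus at most $H$ times the expected sum of the widths over all step-$h$ trials in slack rounds. A round uses at most $2\Lambda(8H/w)^2$ trials, and $\sum1/w\le2H/w_0$ over the phases of one table. By Lemma 4, the contribution is at most
$$H\cdot S\cdot n_0\cdot128H^2\Lambda\cdot\frac{2H}{w_0}=\Sigma.$$

Retired tables contribute at most $Kw_0$.

Finally, suppose that $G_n$ holds and that $x$ lies in the cell of a table that is neither slack nor retired. By Lemma 3(i) and (1),
$$\mathcal P_hw_{h+1}(x,a)\ge\mathcal P_h\omega_{h+1}(x,a)-3L\epsilon\ge\mathcal P_h\omega_{h+1}(x_B,a)-5L\epsilon.$$
The policy $\bar\pi^n$ draws uniformly from $\mathcal U$ with probability $1-1/H$, so
$$\mathbb E_{\bar\pi^n}\big[w_{h+1}(x_{h+1})\mid x_h=x\big]\ge(1-1/H)^3w_h(x)-5L\epsilon.$$

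Combining the three cases gives
$$\Omega_h\le\Sigma+K(w_0+40L\epsilon)+(1-1/H)^{-3}\,\Omega_{h+1}.$$
Since $\Omega_{H+1}=0$ and $(1-1/H)^{-3H}\le64$, we get $\Omega_h\le64H(\Sigma+2Kw_0)$. Substituting in (3) proves the lemma. $\square$

## 6. Lower Bound in Covering Dimension

Put $\delta=\epsilon$ if $d_A\ge2$, and $\delta=\bar\eta$ otherwise. By (2),
$$\epsilon\le\delta\le\bar\eta,\qquad K\epsilon^{d_S}\,(\epsilon/\delta)^2\,\bar\eta^2\,\delta^{d_A}=1.\tag{4}$$

**Cells.** Divide $\mathcal S$ into $\lceil1/\epsilon\rceil^{d_S}$ congruent cubes with centers $x_s$. Let $\gamma(x)$ be the distance from $x$ to the boundary of its cube, scaled to equal one at the center. This function is $4/\epsilon$-Lipschitz.

Divide $\mathcal A$ into $A\ge\max\{2,\delta^{-d_A}\}$ parts, called *arms*, as follows.

- For the cube, use $\lceil2/\delta\rceil^{d_A}$ congruent subcubes. Define $\beta(a)$ in the same way as $\gamma$, so that it is $6/\delta$-Lipschitz.
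- For the Cantor space, use the cylinders of the largest length $n$ with $2^{-(n-1)/d_A}\ge\delta$, and put $\beta\equiv1$. Distinct arms are then at distance at least $\delta$.

**Noise.** For $0\le t\le1/2$, let $T(\cdot\,;t)$ be the quantile function of the density $1+t(2u-1)$ on $[0,1]$. This density has mean $\frac12+\frac t6$, and implicit differentiation gives $|\partial_tT|\le1/2$.

The noise $\xi_1=(\zeta,U_1,\dots,U_A)$ has independent components. Each $U_i$ is uniform on $[0,1]$, and $\zeta$ has density
$$\varphi(z)=2\bar\eta\sin^2(\pi\bar\eta z),\qquad 0\le z\le1/\bar\eta.$$

**Instances.** Let $\mu=c_1\epsilon/\delta$, with $c_1\le1/2$ to be chosen. An instance assigns one good arm $\theta_s$ to each state cube. For $x$ in cube $s$ and $a$ in arm $i$, set
$$T_i=T\big(U_i;\ \mu\gamma(x)\mathbf 1\{\theta_s=i\}\big),\qquad Y=\zeta+\beta(a)T_i,\qquad F_1(x,a,\xi_1)=(\delta Y/8,0,\dots,0).$$
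All later maps are constant. The reward $r_2(x,a)$ is the first coordinate of $x$, and all other rewards vanish.

The quantity $\delta Y$ lies in $[0,2]$. It is 1-Lipschitz in $x$ and 6-Lipschitz in $a$. Hence the assumptions hold with $D=M=L_r=1$. At $x_s$, any action outside arm $\theta_s$ loses at least
$$\delta\mu/48=c_1\epsilon/48.\tag{5}$$

The sessions cycle through the centers. By (4), $K\epsilon^{d_S}\ge1$, so each center starts at most $(b+1)K\epsilon^{d_S}$ episodes.

Fix $s$ and the good arms of all other cubes. Let $P_i$ be the law of the history, including the agent's random seed, when $\theta_s=i$. Let $P_0$ be this law when cube $s$ has no good arm. We write $\chi^2(P'\|P)=\int(dP'/dP-1)^2dP$, and $C_b$ denotes constants that depend only on $b$.

**Lemma 6.** *Fix an action at $x_s$. Let $p_\mu$ and $p_0$ be the densities of $Y$ when its arm is good and when it is not. Then $\chi^2(p_\mu\|p_0)\le3\mu^2\bar\eta^2$.*

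**Proof.** Integration by parts gives
$$p_\mu(y)-p_0(y)=\mu\int_0^1\varphi(y-\beta u)(2u-1)\,du=\mu\beta\int_0^1\varphi'(y-\beta u)(u^2-u)\,du.$$
By the Cauchy–Schwarz inequality, the square of this expression is at most
$$\frac{\mu^2}{16}\,p_0(y)\int_0^1\frac{\varphi'^2}{\varphi}(y-\beta u)\,du.$$
Divide by $p_0(y)$, integrate in $y$, and use $\int\varphi'^2/\varphi=4\pi^2\bar\eta^2$. $\square$

**Lemma 7.** *In both cases of Theorem 2,*
$$\sum_{i=1}^A\mathrm{KL}(P_0\|P_i)\le C_b\,\mu^2\bar\eta^2K\epsilon^{d_S}.$$

**Proof.** *Case (a).* A *run* is a maximal string of episodes driven by one draw of the noise. Reveal the division into runs in advance. In runs of length at least two, also reveal $\zeta$ and the variable $T_i$ of each arm played. This can only increase the divergences.

In the chain rule, an episode contributes only if it starts at $x_s$, and only to the term of the arm that it plays. In a run of length one it contributes at most $6\mu^2\bar\eta^2$, by Lemma 6 and $p_\mu\ge p_0/2$. In a longer run it contributes at most $\mu^2$. An episode belongs to a longer run with probability at most $2\rho\le2\bar\eta^2$. Summing over episodes proves the claim.

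*Case (b).* Here $\beta\equiv1$ and $\rho^2\le\bar\eta^3$. First consider one session at $x_s$ with a fixed sequence of arms $\mathbf i=(i_1,\dots,i_b)$. Let $P$ be the law of the outcomes $(Y_1,\dots,Y_b)$ with no good arm, and let $P'$ be their law with a given good arm. We claim that
$$\chi^2(P'\|P)\le C_b\mu^2\bar\eta^2.\tag{6}$$

Let $R\subseteq\{2,\dots,b\}$ be the set of episodes that repeat, and let $\alpha_R$ be its probability. Write $P=\sum_R\alpha_RP_R$ and $P'=\sum_R\alpha_RP_R'$. The ratio $dP'_R/dP_R$ is a conditional expectation of a product of at most $b$ factors in $[1-\mu,1+\mu]$. Hence
$$|dP_R'/dP_R-1|\le C_b\mu,\qquad dP_R'/dP_R\ge2^{-b}.\tag{7}$$
The same bounds hold for $dP'/dP$. This proves (6) when $\rho>1/2$, so assume $\rho\le1/2$.

For a signed measure $\nu$, write $\|\nu\|_P^2=\int(d\nu/dP)^2dP$. By the triangle inequality, it suffices to bound each of the quantities
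$$e_R=\alpha_R^2\,\|P'_R-P_R\|_P^2$$
by $C_b\mu^2\bar\eta^2$. Since $P\ge\alpha_RP_R$, we always have $e_R\le\alpha_R\chi^2(P_R'\|P_R)$. There are three situations.

1. If $|R|\ge2$, then $\alpha_R\le\rho^2\le\bar\eta^2$, and (7) gives the bound.

2. Suppose $R=\emptyset$, or $R=\{t\}$ with $i_t=i_{t-1}$. The outcomes are independent, apart from one exact duplicate in the second case. By Lemma 6,
$$\chi^2(P_R'\|P_R)\le(1+3\mu^2\bar\eta^2)^b-1\le C_b\mu^2\bar\eta^2.$$

3. Suppose $R=\{t\}$ with $i_t\ne i_{t-1}$. Under $P_R$, the pair $(Y_{t-1},Y_t)$ has density
$$p^{(2)}(y,y')=\int\varphi(z)\,\mathbf 1_{[0,1]}(y-z)\,\mathbf 1_{[0,1]}(y'-z)\,dz\le\min\{p_0(y),p_0(y')\}.$$
Its support has area at most $2(1+1/\bar\eta)\le4/\bar\eta$. Using $P\ge2^{-b}P_\emptyset$ and (7),
$$e_R\le C_b\rho^2\mu^2\iint\frac{p^{(2)}(y,y')^2}{p_0(y)p_0(y')}\,dy\,dy'\le C_b\frac{\rho^2\mu^2}{\bar\eta}\le C_b\mu^2\bar\eta^2.$$

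This proves (6).

We now allow the arms to be chosen adaptively within the session. Condition on the earlier sessions and on the agent's seed. Then $\mathbb R^b$ splits into disjoint sets $E_{\mathbf i}$ of outcome vectors on which the agent chooses $\mathbf i$. On $E_{\mathbf i}$, the adaptive law under hypothesis $j$ agrees with the fixed-sequence law $P_j^{\mathbf i}$. The sum over $j$ of the session's $\chi^2$ divergences is therefore
$$\sum_{\mathbf i}\int_{E_{\mathbf i}}\ \sum_{j\in\{i_1,\dots,i_b\}}\Big(\frac{dP_j^{\mathbf i}}{dP_0^{\mathbf i}}-1\Big)^2dP_0^{\mathbf i}.$$

By the symmetry of the arms, the integrand and the measure depend only on which entries of $\mathbf i$ are equal. There are at most $b^b$ such patterns, and the sets $E_{\mathbf i}$ are disjoint. By (6), the sum is at most $b^{b+1}C_b\mu^2\bar\eta^2$.

By the lower bound in (7), each Kullback–Leibler divergence from hypothesis $0$ to hypothesis $j$ is at most $2^b$ times the corresponding $\chi^2$ divergence. The chain rule over the sessions that start at $x_s$ completes the proof. $\square$

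## 7. Conclusions of Main Theorems

### 7.1. Proofs of Main Theorems

**Proof of Theorem 1.** We have $J\le C\log K$, $n_0\le CH\log K$, and $S\le C_0\epsilon^{-d_S}$. By (2), $\bar\eta^{-q}\epsilon^{q-d-2}=K$. Therefore
$$\Sigma\le CH^6L(\log K)^4\,\bar\eta^{-q}\epsilon^{\,q-d-1}=CH^6L(\log K)^4K\epsilon.$$
Also $Kw_0\le CHL(\log K)K\epsilon$. Lemma 5 gives the theorem. $\square$

**Proof of Theorem 2.** By Lemma 7 and (4),
$$\frac1A\sum_i\mathrm{KL}(P_0\|P_i)\le C_bc_1^2.$$
Choose $c_1$ so that the right side is at most $1/8$. Let $a_k$ be the first action of an episode that starts at $x_s$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_iP_i(a_k\in\text{arm }i)\le\frac1A+\frac14\le\frac34.$$
Draw the good arms independently and uniformly. By (5), every episode has expected regret at least $c_1\epsilon/192$. Some instance therefore has expected regret at least $c_1K\epsilon/192$. $\square$

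### 7.2. Discussion and Conclusions

Under the almost sure Lipschitz assumption of [7], the exponent $(d+1)/(d+2)$ depends on the independence of the episodes. Any fixed probability of repetition removes up to two action dimensions, even when the repetitions are not reported. For $d_A\le2$, the exponent becomes the one for finitely many actions. For $d_A\ge2$, the regret is $\tilde\Theta(K^{(d-1)/d})$, which corresponds to a polylogarithmic number of visits per cell of the final mesh.

Three points remain open. The algorithm needs to know $\rho$. The power of $H$ has not been optimized. Finally, the power of $\rho$ for hidden repetition is proved sharp on Cantor action spaces, and hence among bounds that depend only on the dimensions. On cubes with hidden repetition and $\rho\to0$, we only place the minimax regret between $K\epsilon_K(\rho^{1/2})$ and $K\epsilon_K(\rho^{2/3})$, up to logarithms.

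## Appendix A

### Appendix A.1. Noise That Is Never Restarted

Sessions are needed only to let the adversary move the starting state.

**Corollary A1.** *Let all $K$ episodes form one session with a fixed starting state, and let $\rho<1$. Then the bound of Theorem 1 is attainable with $b$ replaced by $\log K/(1-\rho)$. If $H\ge3$, Theorem 2(a) holds with an absolute constant $c$.*

**Proof.** Divide time into windows of length $b'=3+\lceil2\log K/(1-\rho)\rceil$, and simulate one session of Algorithm 1 in each. Play its first policy for $b'-2$ episodes and its second policy twice. Use only the last three episodes as the trial.

Compare this process with one in which every window is forced to begin with fresh noise. The last three noise vectors of a window are unchanged if one of its episodes $2,\dots,b'-2$ is fresh. This fails with probability $\rho^{b'-3}\le K^{-2}$. In the forced process, the trials are exactly sessions of length three. Hence the expected regret is at most $H$ plus $b'$ times the bound of Theorem 1 for $b=3$.

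For the lower bound, add to the instances of Section 6 a first step that moves to a uniformly random center. This center is constant within a run and is independent of the division into runs. The proof of Lemma 7(a) therefore applies with expected visit counts. The regret of $\pi_k$ is the average over $s$ of its loss at $x_s$. Apply the proof of Theorem 2 to the action that $\pi_k$ prescribes at $x_s$. $\square$

### Appendix A.2. A Lipschitz Kernel Is Not Enough

**Proposition A1.** *Replace (1) by the condition that the kernel is 1-Lipschitz in the $\infty$-Wasserstein distance. On the spaces of Theorem 2(b), every algorithm then has worst-case expected regret at least $cK^{(d+1)/(d+2)}$. This holds for every $\rho$, even if repetition is announced.*

**Proof.** In Section 6, take $\delta=\epsilon=K^{-1/(d+2)}$, $\mu=c_1\epsilon$, and $F_1=(T_i/8,0,\dots,0)$. If one uniform variable were used for all arms, the map would be 1-Lipschitz and would have the same kernel. The kernel condition therefore holds, and $V^*_h$ is 1-Lipschitz.

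With independent variables $U_i$, each episode at $x_s$ contributes at most $\mu^2$ to $\sum_i\mathrm{KL}(P_0\|P_i)$. The average divergence is thus at most $(b+1)\mu^2K\epsilon^{d}=(b+1)c_1^2$. A wrong arm loses $\mu/48$, and the proof of Theorem 2 applies. $\square$
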